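# Decoy SGD: The Optimal Price of Failures in Model-Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant optimization keeps training with an incomplete gradient while part of the system is being repaired. We determine how much time this can save. A smooth nonconvex objective is split across $N$ stages, and each stage returns its block of a stochastic gradient after a random latency that includes failures and repairs. We characterize the minimax training time for every $N$, noise level and latency distribution, up to a constant factor in the initial suboptimality. The slowdown stays bounded as the cluster grows **if and only if the latency has an exponential moment**, and no algorithm asymptotically beats waiting for all stages by more than a factor $\mathcal O(\log N)$. The lower bound comes from a smooth objective that detects any silent stage within $\mathcal O(\log N)$ steps and then blocks progress. It holds for all randomized algorithms, even those given exact losses and low-rank sketches of the missing gradient. The matching method, Decoy SGD, hides real failures among artificial ones and needs no assumption on the gradient error.

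## 1 Introduction

In a large training cluster, some device is usually being repaired. Stopping for each repair is expensive: at 100,000 GPUs, synchronous recovery can consume more than half of the training time [14].

Hu et al. [8] argue that training need not stop, because an optimizer only has to reach good weights and can follow any trajectory to get there. Their method, MeCeFO, keeps the forward pass of a failed stage running, omits some of its weight gradients and sketches the others. Its convergence theorem assumes that the squared relative gradient error is at most $1-\delta$ at every step. The authors list this assumption as a limitation.

There is a natural reason to expect the assumption to hold. If a small random fraction of the stages is down, only a small fraction of the gradient should be missing. However, a failure lasts for many steps. During these steps the iterate becomes dependent on the failure, and the gradient can move onto the failed stage. This raises the question:

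> *When failures are random and persistent, how much faster than waiting for repairs can any optimization algorithm be?*

We answer it for smooth nonconvex objectives. Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality, $\sigma^2$ the gradient variance and $\varepsilon$ the target gradient norm. Put
$$T=L\Delta/\varepsilon^2,\qquad B=1+\sigma^2/\varepsilon^2 .$$
Fault-free training takes time of order $TB$. With $N$ stages of random latency $W$, the optimal time for large $\Delta$ is of order $Tb_\star$, where
$$b_\star=\inf\{b>0:\ B\,\mathbb E\,\varphi_N(W/b)\le1\},\qquad \varphi_N(s)=\int_0^s\min\{e^r,N\}\,dr.\tag{1}$$
For one stage, $b_\star=B\,\mathbb EW$. As $N$ grows, $b_\star$ increases to a sub-exponential norm of $W$. Our contributions are as follows.

- **A synchronization barrier.** We construct one random objective, independent of the failure process, on which every algorithm must hear from *all* stages $\Omega(T/\log N)$ times in succession. The logarithm is optimal.
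- **The minimax time.** We prove matching non-asymptotic bounds for all latency distributions, including those with infinite mean or permanent failures.
- **An optimal method.** Decoy SGD attains the bound. The gradient-error condition of [8] holds for it in expectation, with $\delta=2/5$, as a consequence of the algorithm.

## 2 Preliminaries and related works

**Model parallelism with failures.** The weights are $w=(w_1,\dots,w_N)$ with $w_j\in\mathbb R^{d_j}$. A free stage $j$ can be sent a *request* at any point $w$. After a latency, it returns an estimate $g_j(w;\xi)$ of $\nabla_jf(w)$ and becomes free again. A stage includes all its data-parallel replicas. Its latency is the time until the gradient is delivered by any means, whether repair, a replica or an exact takeover by a neighbor. An algorithm may be randomized, sees all answers and arrival times, and has unlimited memory and computation.

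**Approximations during a failure.** We also allow *probes*. A probe $(w,v)$ instantly returns the exact values $f(w)$ and $\langle\nabla f(w),v\rangle$, whichever stages are down. An algorithm may make $d^{3/4}$ probes per unit of time, where $d=\min_jd_j$. A rank-$r$ projection of a $\sqrt d\times\sqrt d$ weight gradient costs $r\sqrt d$ probes, so fixed-rank sketches of wide layers are covered. Our lower bounds allow probes, and our method uses none.

**Time complexity.** Let $\mathcal T$ be the infimum of the times $\tau$ for which some algorithm does the following. On every instance, in every dimension, it outputs by time $\tau$ a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$. The symbols $c,C$ denote universal positive constants, and $\asymp$ denotes equality up to such constants.

**Data-parallel asynchrony.** When each worker returns a whole stochastic gradient, the maximum delay can be replaced by an average delay [7, 9, 11]. Optimal time complexities are known for fixed [17] and arbitrary [16] worker speeds. In their heterogeneous-data lower bounds, the instance may depend on those speeds. Begunov and Tyurin [2] show that synchronous methods with backup workers are optimal up to logarithms in many regimes, including some with sub-exponential random times. In our setting stages cannot replace one another, and the objective cannot know which of them will fail.

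**Block and masked methods.** Asynchronous block methods have been analyzed with unbounded delays [15] and with delays that depend on the updated block [3]. VAFL [6] ties each block to one client and assumes bounded or geometrically decaying delays. Masked updates are studied in [12], and recovery as a perturbation of the iterates in [13]. These works give sufficient conditions for convergence. We know of no earlier minimax characterization for random block latencies.

**Techniques.** Our lower bound uses gated chains and random rotations in the manner of Carmon et al. [4], and the Bernoulli oracle of Arjevani et al. [1]. See also [18]. The new ingredient is the barrier, which hides directions that are not coordinates. Our upper bound uses independent thinning to control conditional probabilities, an idea we take from Liggett, Schonmann and Stacey [10].

## 3 Method

### 3.1 Decoy SGD overview

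The method takes one step per time window. As with backup workers [5], it discards late answers. It also discards half of the timely ones. All times in Algorithm 1 are read from the clock of Section 3.3.

> **Algorithm 1: Decoy SGD**
>
> **Input:** time scale $b$, batch size $B'$, number of steps $K$, and $w^0=0$.
>
> **For** $k=0,\dots,K-1$, in a window of length $4b$:
>
> 1. Each stage $j$ with no unfinished job starts a *job* of $B'$ consecutive requests at $w^k$. Let $\bar g^k_j$ be the average answer.
> 2. Each stage tosses a fair coin. Set $I^k_j=1$ if stage $j$ both started and finished a job in this window and got heads. Otherwise set $I^k_j=0$.
> 3. Update $w^{k+1}_j=w^k_j-I^k_j\,\bar g^k_j/L$.
>
> **Output:** a uniformly random element of $w^0,\dots,w^{K-1}$.

### 3.2 Key technique I: decoy failures

The iterate depends on the failures only through the masks $I^k_j$. The coins make a healthy stage miss $s$ consecutive updates with probability about $2^{-s}$. If real outages of length $s$ are much rarer, a silent stage is probably healthy, however long it has been silent. The gradient therefore cannot concentrate on the failed stages.

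### 3.3 Key technique II: bounded patience

After about $\log N$ windows, even a single failed stage stands out from the decoys. At that point the method waits. Its clock runs at real speed, but stops while some unanswered request has age $b\ln N$ on the clock. An answer with real latency $W$ is passed to Algorithm 1 when its age on the clock reaches
$$\overline W=\min\{W,\ b\ln N\}.$$
This can be implemented because age on the clock never exceeds real age. On the clock, the stages have independent latencies $\overline W$. Each request stops the clock for at most $W-\overline W$ units of real time.

## 4 Convergence analysis

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Stochastic gradient).** Each request uses a fresh sample $\xi$. For every $w$,
$$\mathbb E\,g_j(w;\xi)=\nabla_jf(w),\qquad \sum_j\mathbb E\|g_j(w;\xi)-\nabla_jf(w)\|^2\le\sigma^2 .$$

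**Assumption 3 (Random failures).** The latencies are independent copies of $W\in[1,\infty]$. They are independent of the objective and of the samples.

**Remark.** Averaging over $n$ data-parallel ranks replaces $\sigma^2$ by $\sigma^2/n$. Assumption 3 is a per-iteration failure model, as in [8], with an arbitrary repair distribution.

For a horizon $H>0$, define the finite-horizon version of (1), with $\inf\emptyset=\infty$:
$$\Lambda(H)=\inf\Big\{\tau>0:\ B\,\mathbb E\,\varphi_N\big(H\min\{W/\tau,1\}\big)\le1\Big\}.$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, suppose $B'\,\mathbb E\varphi_N(W/b)\le1$. Then Decoy SGD has expected running time at most $5bK$, and*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(w^k)\|^2\le\frac{5L\Delta}K+\frac{5\sigma^2}{2B'} .$$
*Moreover, $\mathcal T\le\Lambda(CT)$ for every distribution of $W$ and every $T\ge1$.* (Proof in Appendix A.)

The next result does not use Assumption 3. Divide a run into consecutive *sweeps*. A sweep ends once every stage has answered a request issued since that sweep began. A *failure process* is any rule assigning latencies of at least $1$ on the basis of the request times, the stages addressed and its own randomness. It may be correlated, asymmetric and known to the algorithm.

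**Theorem 2 (Synchronization barrier).** *For all $N,L,\Delta,\varepsilon$ and $\tau<\infty$, there is a random instance satisfying Assumptions 1–2 with $\sigma=0$, of dimension polynomial in $N,T,\tau$, with the following property. For every failure process and every algorithm, the probability of outputting a point with $\|\nabla f\|\le\varepsilon$ by time $\tau$, and before completing $\lfloor cT/\log(2N)\rfloor$ sweeps, is at most $1/10$.* (Proof in Appendix B.)

The objective is a chain. Each link has a progress coordinate and, for each stage, a *debt* and a *payment*. Only stage $j$ can reveal its payment direction. While stage $j$ is silent, every gradient moves progress and the debt of $j$ in one fixed proportion. After a random rotation, no algorithm can separate the two. Paid debts disappear, while unpaid debts double in squared size at each link. After $\mathcal O(\log N)$ links, a single unpaid debt closes the chain.

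**Theorem 3 (Minimax time).** *Under Assumptions 1–3, for all $N\ge1$, $\sigma\ge0$, $T\ge1/c$ and every distribution of $W$,*
$$\Lambda(cT)\le\mathcal T\le\Lambda(CT).$$
(Proof in Appendix B.)

**Corollary 1.** *Fix $L,\varepsilon,\sigma$ and the distribution of $W$.*

1. *For each $N$, we have $\mathcal T\le CTb_\star$ whenever $T\ge1$, and $\liminf_{\Delta\to\infty}\mathcal T/T\ge cb_\star$.*
2. *The ratio $\mathcal T/T$ is bounded over all $N$ and $T\ge1$ if and only if $\mathbb Ee^{\theta W}<\infty$ for some $\theta>0$.*
3. *Synchronous SGD, which waits for every stage, has expected time $\mathcal O(Tb_\star\log(2N))$ for $T\ge1$.*

(Proof in Appendix C.)

## 5 Results under different failure scenarios

Table 1 evaluates (1) in four scenarios. In the first two, a request takes unit time and, with probability $\lambda\le1/2$, also needs a repair of mean length $R\ge1$. The calculations are in Appendix C.

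**Table 1.** Order of the time per unit of $T$, for $\sigma=0$ and large $\Delta$. Constants in the last two rows depend on $\theta$.

| Scenario | Mean latency | Optimal, $b_\star$ | Waiting for all stages |
|---|---|---|---|
| Fixed repair time, $N\ge1/\lambda$ | $1+\lambda R$ | $1+R/\log(1/\lambda)$ | $R$ |
| Exponential repair time, $N\ge4/\lambda^2$ | $1+\lambda R$ | $R$ | $R\log N$ |
| $\mathbb P(W>s)=e^{1-s^\theta}$ for $s\ge1$, with $0<\theta<1$ | $1$ | $(\log 2N)^{1/\theta-1}$ | $(\log 2N)^{1/\theta}$ |
| $\mathbb P(W>s)=s^{-\theta}$ for $s\ge1$, with $\theta>1$ | $1$ | $N^{1/\theta}(\log 2N)^{1/\theta-1}$ | $N^{1/\theta}$ |

**The failure-to-recovery ratio.** Hu et al. [8, Appendix C.3] suggest that performance depends mainly on the ratio of failure and recovery rates, here $\lambda R$. For exponential repairs, $N\ge4/\lambda^2$ and large $\Delta$, we obtain
$$\mathcal T\asymp(1+\lambda R)\,\frac{L\Delta\sigma^2}{\varepsilon^4}+R\,\frac{L\Delta}{\varepsilon^2}.\tag{2}$$
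The ratio does govern the statistical term. The other term pays the full repair time at every step, however rare failures are.

**Sharpness of the barrier.** In the second row, a sweep takes time $\Omega(R\log N)$ with constant probability, and Decoy SGD finishes in time $\mathcal O(RT)$. It therefore uses $\mathcal O(T/\log N)$ sweeps for large $T$, matching Theorem 2.

**Heavy tails.** In the last two rows, the mean latency is constant but the optimal slowdown diverges with $N$. Exact losses and low-rank sketches do not prevent this. A guarantee uniform in $N$ requires the system to shorten the tail, for example by an exact takeover after a timeout.

## 6 Conclusions and limitations

We determined the optimal time of smooth nonconvex model-parallel training under random failures. Leaving the fault-free trajectory saves at most a logarithmic factor asymptotically, and Decoy SGD obtains the full available saving. Scalability is decided by the exponential moment of the latency.

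The results are worst-case statements in an oracle model, and we report no experiments. The lower bounds do not cover approximations that exploit a specific architecture or reveal a constant fraction of a failed block. For $\sigma>0$, they use a general unbiased oracle, which need not be the gradient of a sample loss. The upper bound requires a known valid time scale $b$. It also requires that healthy stages receive unbiased gradients while another stage is down, which MeCeFO's skipped attention gradients do not guarantee.

## A Proof of Theorem 1

We have $\varphi_N(W/b)=e^{\overline W/b}-1+N(W-\overline W)/b$. Let $S$ be the duration of a job on the clock, a sum of $B'$ independent copies of $\overline W$. The hypothesis gives
$$\mathbb Ee^{S/b}\le(1+1/B')^{B'}\le e,\qquad NB'\,\mathbb E(W-\overline W)\le b.\tag{3}$$

Draw $B'$ samples in advance for each window and stage, so that $\bar g^k_j$ is defined even when no job starts. Let $\mathcal F_k$ be generated by the masks and samples of the windows before $k$. Then $w^k$ is $\mathcal F_k$-measurable.

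**Lemma 1 (Failures stay hidden).** *For all $j$ and $k$, $\mathbb P(I^k_j=1\mid\mathcal F_k)\ge2/5$.*

*Proof.* The mask sequences of different stages are independent of each other and of the samples. It therefore suffices to condition on the past masks of stage $j$.

A job occupies $X=\max\{1,\lceil S/(4b)\rceil\}$ windows. By (3), $\mathbb P(X>s)\le e^{1-4s}\le e^{-3s}$ for integers $s\ge1$. Put $q=\mathbb P(X=1)/2$, so that $q>0.47>1/e$.

After a mask equal to $1$, the stage is free and its mask sequence starts afresh. From a fresh start, let $Z_i$ be the probability that the first $i$ masks are zero. Let $U_i$ be the probability that, in addition, the stage is free after these $i$ windows. A one-window job followed by tails shows that $U_{i+1}\ge qU_i$. Hence $U_{i-s}\le e^sU_i$. Splitting according to the start of the unfinished job,
$$Z_i=U_i+\sum_{s=1}^iU_{i-s}\,\mathbb P(X>s)\le\frac{U_i}{1-e^{-2}} .$$
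After $i$ zeros, the next mask is therefore $1$ with probability $qU_i/Z_i\ge0.47(1-e^{-2})>2/5$. ∎

*Proof of Theorem 1.* Smoothness gives
$$f(w^{k+1})\le f(w^k)+\frac1{2L}\sum_jI^k_j\Big(\|\bar g^k_j-\nabla_jf(w^k)\|^2-\|\nabla_jf(w^k)\|^2\Big).$$
By Lemma 1 and Assumption 2,
$$\mathbb E[f(w^{k+1})\mid\mathcal F_k]\le f(w^k)-\frac{\|\nabla f(w^k)\|^2}{5L}+\frac{\sigma^2}{2LB'} .$$
Summing proves the gradient bound. The masks are independent of the samples, so Lemma 1 also gives $\mathbb E\|(I^k_j\bar g^k_j)_j-\bar g^k\|^2\le\frac35\mathbb E\|\bar g^k\|^2$, the gradient-error condition mentioned in Section 1.

The clock runs for time $4bK$. Each stage makes at most $KB'$ requests, so by (3) the expected stopped time is at most $bK$.

For the last claim, take $H=5\cdot10^5\,T$ and any $\tau>\Lambda(H)$. Set
$$b=100\tau/H,\qquad B'=\lfloor100B\rfloor,\qquad K=\lceil200T\rceil .$$
First suppose the latencies are $W'=\min\{W,\tau\}$. Since $\varphi_N$ is convex and vanishes at $0$,
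$$B'\,\mathbb E\varphi_N(W'/b)\le B\,\mathbb E\varphi_N(HW'/\tau)\le1.$$
The output then has expected squared gradient norm at most $\varepsilon^2/20$. Apply Markov's inequality to this quantity and to the stopped time. With probability at least $0.9$, the output has gradient norm at most $\varepsilon$ and is produced by time $24bK<\tau$. Runs with latencies $W$ and $W'$ coincide before time $\tau$. Hence $\mathcal T\le\tau$. ∎

## B Proofs of Theorems 2 and 3

### B.1 The chain

Fix three smooth nondecreasing functions on $\mathbb R$:

- $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\omega$ takes values in $[-10,0]$. It has $\omega'\le1$, with $\omega'=1$ on $[-4,4]$ and $\omega'=0$ outside $[-5,5]$.
- $\Phi$ takes values in $[0,6]$. It has $\Phi'\le1$, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.

Fix $m\le N$, and put $h=\lceil\log_2(2m)\rceil$ and $\gamma=10^{-3}$. The links $t=1,\dots,\ell$ are divided into consecutive *phases*. Each phase is either a *quorum*, with one link, or a *barrier*, with $h$ links. If $t$ is the $i$-th link of its phase, set
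$$\mu_t=2^{i+1}\gamma/m<8\gamma,\qquad a_t=\sqrt{\mu_t}.$$

Link $t$ has progress $u_t\in\mathbb R$, debts $z_t\in\mathbb R^m$ and payments $y_t\in\mathbb R^m$. Let $x$ collect all these coordinates. Define
$$\alpha_{t,j}=z_{t,j}/a_t,\qquad\beta_{t,j}=y_{t,j}/a_t,\qquad\rho_{t,j}=\chi\big(4(\alpha_{t,j}-\beta_{t,j})\big).$$
Thus $\rho_{t,j}$ indicates an unpaid debt. Put $r_{t,j}=1$ if $t$ is the first link of its phase, and $r_{t,j}=\rho_{t-1,j}$ otherwise. Define
$$D_t=\mu_t\sum_j\rho_{t,j},\qquad v_t=u_t+\mu_t\sum_j\rho_{t,j}\,\omega(\alpha_{t,j}),$$
$$p_t=u_t+\mu_t\sum_jr_{t,j}\big(\omega(\alpha_{t,j})+\omega(\beta_{t,j})\big).$$
The gates are $G_0=1$ and $G_t=\chi(4v_t-2)\,\chi(2-D_t/\gamma)$. The chain is
$$\Psi(x)=\sum_{t=1}^\ell G_{t-1}\Phi(p_t),\qquad F(x)=\tfrac12\|x\|^2-\Psi(x).$$

The definitions give
$$u_t-10D_t\le v_t\le u_t,\tag{4}$$
$$G_t>0\ \Longrightarrow\ u_t>\tfrac12\ \text{ and }\ D_t<2\gamma\qquad(t\ge1),\tag{5}$$
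$$G_{t-1}>0\ \Longrightarrow\ \mu_t\sum_jr_{t,j}\le4\gamma\ \text{ and }\ |p_t-u_t|\le0.08.\tag{6}$$
Each gate is smooth and nonnegative, so its gradient vanishes wherever the gate does.

**Lemma 2 (Smoothness).** *There is a universal $C_0\ge1$ such that $0\le\Psi\le6\ell$, $\|\nabla\Psi\|\le C_0\sqrt\ell$ and $\|\nabla^2\Psi\|\le C_0$. The gradient of $\Psi$ with respect to any single link has norm at most $C_0$.*

*Proof.* Each of $D_{t-1}$, $v_{t-1}-u_{t-1}$ and $p_t-u_t$ has the form $\mu\sum_jq_j$. Here $q_j$ is one of finitely many fixed functions, with bounded first and second derivatives, of the normalized variables with index $j$. The scales $a,a'$ of these variables satisfy $\mu/(aa')\le2$. The Hessian in $x$ is therefore block diagonal over $j$, with uniformly bounded blocks.

Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. The squared gradient norms of the three sums are thus at most $CD_{t-1}$, $CD_{t-1}$ and $C\mu_t\sum_jr_{t,j}$. By (5) and (6), these are bounded on $\{G_{t-1}>0\}$.

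The summand $G_{t-1}\Phi(p_t)$ is a fixed function of $(D_{t-1},v_{t-1},p_t)$ with bounded derivatives, and depends only on $p_1$ when $t=1$. So its gradient and Hessian are bounded on the closure of $\{G_{t-1}>0\}$. It vanishes outside that set. Finally, each link occurs in at most two summands. ∎

**Lemma 3 (No early stationary point).** *There is a universal $\varepsilon_0\in(0,0.1]$ such that $\|\nabla F(x)\|\le\varepsilon_0$ implies $G_\ell(x)=1$.*

*Proof.* We assume $G_{t-1}=1$ and prove $G_t=1$. We omit the index $t$ on the variables.

Consider the next summand $G_t\Phi(p_{t+1})$, taken to be zero if $t=\ell$. Let $\nu\ge0$ be its partial derivative in $v_t$. If $\rho_j$ is treated as a free variable, this summand is nonincreasing in $\rho_j$. Indeed, raising $\rho_j$ raises $D_t$ and, because $\omega\le0$, does not raise $v_t$ or $p_{t+1}$. Hence there are numbers $\kappa_j\ge0$ such that
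$$\begin{aligned}
\partial_uF&=u-\Phi'(p)-\nu,\\
A_j:=\partial_{z_j}F/a&=\alpha_j-\Phi'(p)\,r_j\,\omega'(\alpha_j)-\nu\rho_j\,\omega'(\alpha_j)+\kappa_j,\\
Y_j:=\partial_{y_j}F/a&=\beta_j-\Phi'(p)\,r_j\,\omega'(\beta_j)-\kappa_j .
\end{aligned}$$

Suppose $\nu>0$. Then $1/2<v<3/4$ and $D<2\gamma$, so $1/2<u<0.77$ by (4). By (6), $\Phi'(p)=1$. This gives $\partial_uF<-0.23$, a contradiction.

Thus $\nu=0$, and the first equation gives $u\in[-0.1,1.1]$. By (6) again, $\Phi'(p)=1$, so $u\ge0.9$.

The second equation now gives $\alpha_j\le r_j+|A_j|$. We also have $\beta_j\ge r_j-2|Y_j|$. For $|\beta_j|\le4$ this follows from the third equation, and for $\beta_j>4$ it is trivial. For $\beta_j<-4$, the third equation gives $Y_j\le\beta_j<-4$, so $\beta_j\ge-|Y_j|\ge r_j-2|Y_j|$.

Therefore $\alpha_j-\beta_j\le|A_j|+2|Y_j|$. Since $\chi(4s)\le C\max\{s,0\}^2$,
$$D\le5C\mu\sum_j(A_j^2+Y_j^2)\le5C\varepsilon_0^2\le\gamma$$
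for small enough $\varepsilon_0$. Then $v\ge0.89$ by (4), and $G_t=1$. ∎

Let $P$ be a phase. Call $J\subseteq[m]$ *blocking* if $|J|\ge m/2$ when $P$ is a quorum, and if $J\ne\emptyset$ when $P$ is a barrier. In both cases, $\mu_t|J|\ge2\gamma$ at the last link of $P$.

Let $V(P,J)$ be the subspace on which all coordinates of the links after $P$ vanish and
$$y_{t,j}=0,\qquad z_{t,j}=a_tu_t\qquad(t\in P,\ j\in J).$$
Put $\eta=\frac1{10}\sqrt{\gamma/m}$, so that $\eta\le a_t/20$ for all $t$.

**Lemma 4 (Debts are tied to progress).** *Let $J$ be blocking and $\operatorname{dist}(x,V(P,J))\le\eta$. Then:*

*(a) $G_t(x)=0$ for the last link of $P$ and all later links. In particular, $\nabla\Psi(x)$ vanishes on the links after $P$.*

*(b) $\partial_{z_{t,j}}\Psi(x)=a_t\,\partial_{u_t}\Psi(x)$ for all $t\in P$ and $j\in J$.*

*Proof.* For $t\in P$ and $j\in J$, we have $|\beta_{t,j}|\le0.05$ and $|\alpha_{t,j}-u_t|\le0.1$. If $G_t>0$, then (5) gives $\alpha_{t,j}-\beta_{t,j}>0.35$. Hence
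$$G_t(x)>0\ \Longrightarrow\ \rho_{t,j}\equiv1\text{ near }x.\tag{7}$$
At the last link of $P$, a positive gate would give $D_t\ge\mu_t|J|\ge2\gamma$, contradicting (5). At later links, $|u_t|\le\eta<1/2$. This proves (a).

For (b), we check the two summands containing link $t$.

Consider $G_{t-1}\Phi(p_t)$. Both derivatives vanish unless $G_{t-1}>0$ and $|p_t|\le3$. In that case $r_{t,j}=1$, by definition or by (7), and $|\alpha_{t,j}|\le3.18$ by (6). So $\partial_{z_{t,j}}p_t=a_t$, while $\partial_{u_t}p_t=1$.

Consider $G_t\Phi(p_{t+1})$. Both derivatives vanish unless $G_t>0$. In that case, by (7), the summand depends locally on $(u_t,z_{t,j})$ only through $\chi(4v_t-2)$. If $\chi'(4v_t-2)\ne0$, then $1/2<u_t<0.77$, so $\omega'(\alpha_{t,j})=1$. Thus $\partial_{z_{t,j}}v_t=a_t$, while $\partial_{u_t}v_t=1$. ∎

### B.2 The random instance

Stage $j\le m$ owns the payments $y_{\cdot,j}$. Stage 1 also owns all progress and debt coordinates. Every stage has ambient dimension $d$.

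Let $Q_1,\dots,Q_m$ be independent Haar orthogonal $d\times d$ matrices. Embed the coordinates of stage $j$ in its block by the first columns of $Q_j$, and call this isometry $U_j$. Let $U$ be the combined isometry. With $R_0=1+C_0\sqrt\ell$ and $\zeta(w)=\chi(2-\|w\|^2/R_0^2)$, define
$$f_0(w)=\tfrac12\|w\|^2-\zeta(w)\,\Psi(U^\top w).$$
We have $\|\nabla\zeta\|\le C/R_0$ and $\|\nabla^2\zeta\|\le C/R_0^2$. By Lemma 2, $f_0$ is $L_0$-smooth for a universal $L_0$, and $f_0(0)-\inf f_0\le6\ell$.

The vector $-\Psi\nabla\zeta$ is a nonnegative multiple of $w$. So $\|\nabla f_0(w)\|\ge1$ when $\|w\|\ge R_0$. When $\|w\|<R_0$, we have $U^\top\nabla f_0(w)=\nabla F(U^\top w)$. Lemma 3 gives
$$\|\nabla f_0(w)\|\le\varepsilon_0\ \Longrightarrow\ \|w\|<R_0\ \text{ and }\ G_\ell(U^\top w)=1.\tag{8}$$

**Oracle.** Put $C_1=C_0^2/\varepsilon_0^2$ and $B_0=1+(B-1)/C_1\ge B/C_1$. Let $\xi$ be Bernoulli with mean $1/B_0$, and let $t_*(x)=\max\{t\le\ell:G_{t-1}(x)>0\}$. Let $\Gamma_j(x,\xi)$ be the part of $\nabla\Psi(x)$ owned by stage $j$, with its $y_{t_*(x),j}$ coordinate multiplied by $B_0\xi$. For $x=U^\top w$, stage $j$ answers
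$$g_j(w;\xi)=w_j-\Psi(x)\nabla_j\zeta(w)-\zeta(w)\,U_j\Gamma_j(x,\xi),$$
where the last term is absent for $j>m$. This oracle is unbiased. By Lemma 2, its total variance is at most $C_0^2(B_0-1)$.

**Scaling.** Let $s=L_0\varepsilon/(L\varepsilon_0)$ and $f(w)=(Ls^2/L_0)f_0(w/s)$. Gradients and answers are multiplied by $\varepsilon/\varepsilon_0$. Assumptions 1–2 then hold whenever
$$\ell\le c_1T,\qquad c_1=\varepsilon_0^2/(6L_0).\tag{9}$$
Accuracy $\varepsilon$ for $f$ is accuracy $\varepsilon_0$ for $f_0$, so we work with $f_0$.

**Lemma 5 (Queries stay near the revealed span).** *Let $Q$ be a Haar orthogonal $d\times d$ matrix, and let $\Pi$ project onto the first $d_0$ coordinates. An adaptive procedure computes at most $n\le d/2$ products, each of the form $Q^\top v$, or $Qg$ with $g=\Pi g$. Let $\mathcal K$ be the span of the vectors $g$ submitted so far. For $\delta\in(0,1]$, with probability at least $1-8nd_0/(d\delta^2)$, every product $Q^\top v$ satisfies*
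$$\operatorname{dist}(\Pi Q^\top v,\mathcal K)\le\delta\|v\|.$$

*Proof.* Let $\mathcal A$ be the span of all earlier vectors $Q^\top v$ and $g$. The past determines $Q$ on $\mathcal A$. By invariance of Haar measure and induction, the restriction of $Q$ to $\mathcal A^\perp$ is conditionally a uniform isometry onto $(Q\mathcal A)^\perp$.

A product $Q^\top v$ with $v\notin Q\mathcal A$ therefore enlarges $\mathcal A$ by a unit vector $o_i$ that is uniform in $\mathcal A^\perp$. The $o_i$ are orthonormal, and $\mathcal A=\mathcal K+\operatorname{span}\{o_i\}$ at all times. Put $\kappa^2=\sum_i\|\Pi o_i\|^2$. Then $\mathbb E\kappa^2\le2nd_0/d$, so $\kappa\le\delta/2$ with the stated probability.

On this event, write $Q^\top v=k+o$ with $k\in\mathcal K$ and $o\in\operatorname{span}\{o_i\}$. Then $\|\Pi o\|\le\kappa\|o\|$, and
$$\|v\|\ge\|(I-\Pi)o\|\ge\sqrt{1-\kappa^2}\,\|o\|.$$
Hence $\|\Pi Q^\top v-k\|=\|\Pi o\|\le\delta\|v\|$. ∎

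We now attach the phases to a run of an algorithm, processing simultaneous events one at a time. The first phase starts at time $0$, and each later phase starts when its predecessor ends. Stage $j\le m$ *reports* in a phase when it answers a request issued during that phase. In a quorum we also require $\xi=1$. Let $J$ be the set of stages in $[m]$ that have not yet reported. The phase ends when $J$ ceases to be blocking.

**Lemma 6 (Every phase must end).** *For a suitable $d$ polynomial in $N,\ell,\tau$, the following holds for every algorithm and failure process. The probability of outputting a point with $\|\nabla f_0\|\le\varepsilon_0$ by time $\tau$, and before the last phase ends, is at most $1/10$.*

*Proof.* We simulate the run by products with the matrices $Q_j$. When a request or probe is made, or the output is chosen, we multiply the blocks of its vectors by $Q_j^\top$. When an answer with $\zeta(w)\ne0$ is delivered, we compute $U_j\Gamma_j$. These products determine all answers and probe values.

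Latencies are at least $1$, so each matrix is used at most $n=2(N+d^{3/4})(\tau+1)+1$ times. Apply Lemma 5 to each $Q_j$, conditionally on all other randomness, with $d_0\le(2m+1)\ell$ and $\delta=\eta/(2R_0)$. For polynomially large $d$, all its conclusions hold together with probability at least $9/10$.

Work on this event. For each request or output with $\|w\|\le2R_0$, the point $U^\top w$ is then within $\eta$ of the span of the vectors $\Gamma_j$ already delivered. Requests with larger norm have $\zeta=0$ and deliver no such vector.

We claim that, while the current phase is $P$ and the current set is $J$, all delivered vectors lie in $V(P,J)$. These subspaces increase over time. It therefore suffices to check each new delivery $\Gamma_i(x,\xi)$ against the state $(P,J)$ just after it. Let $(P^\circ,J^\circ)$ be the state when the request was issued. By induction, Lemma 4 applies to $x$ with $(P^\circ,J^\circ)$.

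- If $P^\circ$ precedes $P$, the vector vanishes on $P$ and all later links by Lemma 4(a).
- If $P^\circ=P$, then $J\subseteq J^\circ$. Lemma 4 gives every constraint of $V(P,J)$ except $y_{t,i}=0$, which is required only if $i\in J$. In that case, $P=\{t\}$ is a quorum and $\xi=0$. Lemma 4(a) gives $t_*(x)\le t$. If $t_*(x)=t$, the oracle erases the coordinate. Otherwise $G_{t-1}=G_t=0$, and the coordinate is already zero.

This proves the claim. By Lemma 4(a), an output with $\|w\|<R_0$ made before the last phase ends has $G_\ell(U^\top w)=0$. Now apply (8). ∎

*Proof of Theorem 2.* Take $m=N$ and $\sigma=0$. Use $\lfloor c_1T/h\rfloor$ phases, all of them barriers. If this number is zero there is nothing to prove. Otherwise (9) holds, the phases of a run are exactly its sweeps, and Lemma 6 applies. ∎

### B.3 The time spent in the phases

Let $H=cT\ge1$, with $c$ to be chosen. Fix $0<\tau<\Lambda(H)$, and put $b=\tau/H$ and $\pi(r)=B\,\mathbb P(W>rb)$. The function $\pi$ is nonincreasing. By the definition of $\Lambda$,
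$$\int_0^H\min\{e^r,N\}\,\pi(r)\,dr>1.\tag{10}$$

**Lemma 7 (Choice of scale).** *Either $\int_0^1\pi\ge1/9$, or there is $m\le N$ such that $h=\lceil\log_2(2m)\rceil$ satisfies $h\le6H$ and*
$$\int_0^H\min\{1,\ hm\,\pi(r)/4\}\,dr\ge h/48.\tag{11}$$

*Proof.* Assume $\int_0^1\pi<1/9$.

Suppose that some $r\in[1,\min\{H,\frac12\ln N\}]$ has $\pi(r)\ge e^{-2r}/2$. Take $m=\lceil e^{2r}\rceil\le N$, so that $h\le6r$. The integrand in (11) is at least $1/8$ on $[0,r]$, which proves the claim.

Otherwise put $r_0=\max\{1,\frac12\ln N\}$. The range $r\le r_0$ contributes at most $e/9+1/(2e)<1/2$ to (10). Thus $r_0<H$ and $N\int_{r_0}^H\pi>1/2$. Take $m=N$, so that $h\le5r_0$. If $hN\pi(r_0)\ge4$, the integral in (11) is at least $r_0\ge h/5$. If not, it is at least $\frac{hN}4\int_{r_0}^H\pi>h/8$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. For the lower bound, choose $m$ by Lemma 7, with $m=h=1$ in its first alternative.

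A *round* consists of $h$ quorums followed by one barrier, so it has $2h$ links. Use $K=\lfloor c_1T/(2h)\rfloor$ rounds, which satisfies (9). If $c\le c_1/12$, then $h\le6cT$ gives $K\ge c_1T/(4h)$.

For each round $k$, draw an independent sequence $(W_{k,i},\xi_{k,i})_{i\ge1}$ of latencies and samples. Assign its entries, in order, to the requests sent to stages $1,\dots,m$ during that round. This produces the distribution required by Assumptions 2–3. Let $n_k$ be the index of the $\lceil hm/2\rceil$-th entry with $\xi=1$.

Each quorum needs more than $m/2$ reports. So if round $k$ ends, its first $n_k$ requests were issued before its barrier began. Every stage in $[m]$ must answer a later request to end the barrier, and a stage serves one request at a time. Hence all these $n_k$ requests are both issued and answered within the round.

Put $M=\lceil B_0hm/4\rceil$. By Markov's inequality,
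$$\mathbb P(n_k<M)\le\frac{(M-1)/B_0}{hm/2}\le\frac12 .$$
Let $X_k=\sum_{i\le M}W_{k,i}$ if $m=1$, and $X_k=\max_{i\le M}W_{k,i}$ otherwise. Round $k$ lasts at least
$$Z_k=\mathbf 1\{n_k\ge M\}\,\min\{X_k,\tau\}.$$
The $Z_k$ are independent and identically distributed, and $n_k$ is independent of $X_k$.

We bound $\mathbb EZ_k$ using $1-(1-p)^M\ge\frac12\min\{1,Mp\}$. Under the second alternative of Lemma 7,
$$\mathbb EZ_k\ge\frac14\int_0^\tau\min\{1,M\,\mathbb P(W>s)\}\,ds\ge\frac b{4C_1}\cdot\frac h{48}.$$
Under the first alternative, we also use $\min\{\sum_is_i,1\}\ge1-\prod_i(1-\min\{s_i,1\})$ for $s_i=W_{k,i}/\tau$. Since $\tau\ge b$, this gives
$$\mathbb EZ_k\ge\frac14\min\big\{\tau,\ M\,\mathbb E\min\{W,\tau\}\big\}\ge\frac b{4C_1}\cdot\frac1{36}.$$

In both cases,
$$\bar Z:=\sum_{k\le K}\mathbb EZ_k\ge\frac{c_1T}{4h}\cdot\frac{bh}{192C_1}=\frac{c_1\tau}{768\,C_1c}.$$
Choose $c$ so small that $\bar Z\ge20\tau$. Since $0\le Z_k\le\tau$, the variance of $\sum_kZ_k$ is at most $\tau\bar Z$. Chebyshev's inequality gives
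$$\mathbb P\Big(\sum_kZ_k\le\tau\Big)\le\frac{\tau\bar Z}{(\bar Z-\tau)^2}<\frac1{10}.$$

So the last phase ends by time $\tau$ with probability less than $1/10$. By Lemma 6, every algorithm succeeds by time $\tau$ with probability at most $1/5$ on the random instance, and hence on some fixed instance. Thus $\mathcal T\ge\tau$ for every $\tau<\Lambda(cT)$. ∎

## C Proof of Corollary 1 and the failure scenarios

*Proof of Corollary 1.* The quantity $\Lambda(H)/H$ is the infimum of the $b$ for which
$$B\int_0^H\min\{e^r,N\}\,\mathbb P(W>rb)\,dr\le1.$$
By monotone convergence, it increases to $b_\star$ as $H\to\infty$. Theorems 1 and 3 give part 1.

Likewise, as $N\to\infty$, $b_\star$ increases to $\inf\{b:B\,\mathbb E(e^{W/b}-1)\le1\}$. By dominated convergence, this is finite exactly when $W$ has an exponential moment. This gives part 2.

For part 3, take $B'=\lfloor100B\rfloor$ and any $b>100b_\star$, so that (3) holds. A synchronous step lasts at most the largest of $N$ independent copies of $S$, plus the sum of all excesses $W-\overline W$. By Jensen's inequality and (3), its expected duration is at most $b(1+\ln N)+b$. The descent argument of Appendix A, with all masks equal to $1$, shows that $\mathcal O(T)$ steps suffice. ∎

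As a function of $W$, the quantity $b_\star$ is a monotone norm, namely the Luxemburg norm of the convex function $B\varphi_N$. Since $s\le\varphi_N(s)\le e^s-1$, it is at least $B\,\mathbb EW$, and the constant $1$ has norm of order $B$. In the first two scenarios it therefore suffices to add $B$ to the norm of the repair term.

**Fixed repairs.** That norm is $R/\varphi_N^{-1}(1/(\lambda B))$, and $\varphi_N^{-1}(x)\asymp\ln(1+x)+x/N$. For $N\ge1/\lambda$, this gives
$$b_\star\asymp B+\frac R{\ln(1+1/(\lambda B))}.$$

**Exponential repairs.** The defining condition for the repair term is
$$B\lambda\int_0^\infty\min\{e^r,N\}\,e^{-rb/R}\,dr\le1.$$
It holds at $b=R(1+\lambda B)$. At $b=R/2$, the left side is at least $2\lambda(\sqrt N-1)$, which exceeds $1$ for $N\ge4/\lambda^2$. Together with $b_\star\ge B\,\mathbb EW$, this gives $b_\star\asymp(1+\lambda R)B+R$ and proves (2).

**Weibull tails, $B=1$.** If $b\ge C_\theta(\log2N)^{1/\theta-1}$, then $(rb)^\theta\ge2\min\{r,\ln N\}$ for all $r\ge0$. Hence $\mathbb E\varphi_N(W/b)\le e\int_0^\infty e^{-(rb)^\theta/2}dr\le1$ for large $C_\theta$. The matching lower bound follows from $\mathbb E\varphi_N(W/b)\ge(N-1)\,\mathbb P(W>b\ln N)$ and $b_\star\ge1$.

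**Pareto tails, $B=1$.** For $b\ge1$, direct integration gives
$$\mathbb E\varphi_N(W/b)\asymp b^{-1}+b^{-\theta}N(\log2N)^{1-\theta},$$
with constants depending on $\theta$. Solving for $b$ gives the entry in Table 1.

The last column of Table 1 is $\mathbb E\max_{j\le N}W_j\asymp\int_0^\infty\min\{1,N\,\mathbb P(W>s)\}\,ds$.
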